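# Model Dispersion under Ambiguity Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mudekereza (2026) shows that when contracting parties fear misspecification and average linearly over a library of models, dispersion in the desired action's library benefits the principal, while dispersion in a deviation's library hurts her. This paper determines how much constant ambiguity aversion that result can bear. It holds in every contracting problem exactly when each party's ratio of ambiguity aversion to misspecification concern is at most a threshold set by the statistical penalty. With three or more outputs, the threshold is zero for every smooth $\phi$-divergence except relative entropy. With four or more, we compute it for every smooth convex transform of a smooth $\phi$-divergence. It can be positive only for transforms of power divergences of order in $(0,1]$. At a common local scale, the Rényi divergence is the unique best transform, and its threshold equals its order. For additive penalties that satisfy data processing, a single coin toss determines the threshold.

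## 1 Introduction

Suppose a firm and a worker consult several forecasts of what effort will produce, and they distrust each one. Does the firm gain when the forecasts move apart while their average stays fixed? Mudekereza (2026) gives two opposite answers. If the parties guard against misspecification within each model and average linearly across models, the firm gains, for every jointly convex penalty (his Theorem 4). If they trust each model but are averse to ambiguity across models, the firm loses (his Observation 4). We ask how far the first answer extends when the parties have both concerns.

Let $\lambda$ measure misspecification concern and $\xi$ constant ambiguity aversion. Each penalty has a threshold $\tau$ such that the first answer holds in all contracting problems if and only if $\xi\le\tau\lambda$ for both parties (Theorem 1). For relative entropy, an elementary calculation gives $\tau=1$. One might expect penalties close to relative entropy to have thresholds close to one.

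They need not. With at least three outputs, every other smooth $\phi$-divergence has threshold zero (Proposition 1). This includes all the $\varrho$-divergences that Mudekereza uses, although they converge to relative entropy as $\varrho\downarrow0$. For these penalties, his theorem cannot be extended to any positive ambiguity aversion.

A change in how the divergence is priced restores the result. With at least four outputs, we find the threshold of every smooth convex transform of a smooth $\phi$-divergence (Theorem 2). A positive threshold forces the underlying divergence to be relative entropy or a $\varrho$-divergence. Among transforms with unit slope at zero, the largest threshold is $1-\varrho$, and only the Rényi divergence attains it (Corollary 1). We also obtain a formula for all penalties that are additive over independent outputs and satisfy data processing (Theorem 3). The table collects the leading cases, for $0<\varrho<1$.

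| Penalty | Two outputs | Three or more outputs |
|---|---|---|
| Relative entropy | $1$ | $1$ |
| $\varrho$-divergence | $(1-\varrho)^2$ | $0$ |
| Rényi divergence of order $1-\varrho$ | $1-\varrho$ | $1-\varrho$ |

The last two penalties rank the distortions of any reference model identically, and both are scaled to agree with relative entropy to second order. Neither the ranking of distortions nor their local cost therefore determines whether dispersion helps.

### 1.1 Related work

The contracting framework and the case $\xi=0$ are due to Mudekereza (2026). Libraries of models in agency problems go back to Kellner (2015, 2017), who uses the smooth ambiguity preferences of Klibanoff et al. (2005). Our criterion is the smooth Bayesian criterion of Cerreia-Vioglio et al. (2025) with an exponential aggregator. Its entropic case composes the two robustness operators of Hansen and Sargent (2007). We treat that case as a benchmark and do not claim it as new. Formenti (2026) and Van Oosten and Wang (2026) also separate the two attitudes, in equilibrium analysis and decision theory respectively.

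The closest mathematical work is Lacker (2018). He relates chain-rule inequalities for divergences to time consistency of risk measures. Using Kupper and Schachermayer (2009), he shows that relative entropy is essentially the only divergence with an exact chain rule. Our Lemma 1 uses the same kind of duality. In our inequality, however, the weights on models are priced by relative entropy with a free coefficient, and we seek the best coefficient. Penalties other than relative entropy then qualify.

Several tools are borrowed. The threshold is a uniform version of the convexity index of Debreu and Koopmans (1982). Transforms of $\phi$-divergences appear in Menéndez et al. (1995), and van Erven and Harremoës (2014) survey Rényi divergences. Additivity and data processing are the axioms that Mu et al. (2021) use to characterize mixtures of Rényi divergences. Our proof of Theorem 3 uses the method of types (Csiszár, 1998) and does not need their representation.

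*Outline.* Section 2 describes the model and Section 3 defines the threshold. Section 4 computes it. Section 5 treats reversal, effort polarization and other aggregators, and Section 6 concludes. Proofs are in Appendix A.

## 2 Setup

There are $n\ge2$ possible outputs. Let $\Delta$ be the set of distributions on them and $\Delta^\circ$ the subset with full support. A *penalty* is a jointly convex function $\Gamma:\Delta\times\Delta^\circ\to[0,\infty]$ that is lower semicontinuous in its first argument and vanishes exactly when its arguments coincide. Under the reference model $q$, a party with concern $\lambda>0$ values a payoff $x\in\mathbb R^n$ at

$$W_\lambda(q,x):=\min_{p\in\Delta}\Big\{p\cdot x+\frac1\lambda\Gamma(p,q)\Big\}.$$

Write $W:=W_1$, so that $W_\lambda(q,x)=W(q,\lambda x)/\lambda$. This value is monotone, concave and translation invariant in $x$. As a finite partial minimum of a jointly convex function, it is convex and continuous in $q$.

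A *library* is a finitely supported distribution $\mu$ on $\Delta^\circ$. A library $\nu$ is a *spread* of $\mu$ if $\int f\,d\nu\ge\int f\,d\mu$ for every convex $f:\Delta^\circ\to\mathbb R$. The agent $A$ and the principal $P$ share the penalty. Party $i$ has concern $\lambda_i>0$ and ambiguity aversion $\xi_i\ge0$, and uses the criterion

$$U_i(\mu,x):=-\frac1{\xi_i}\log\int e^{-\xi_iW_{\lambda_i}(q,x)}\,d\mu(q).$$

At $\xi_i=0$ this is read as the linear average $\int W_{\lambda_i}\,d\mu$.

A *contracting problem* consists of output values $y\in\mathbb R^n$ with distinct entries, finitely many actions with costs $c(a)$ and libraries $\mu^a$, a desired action $a^*$, and an outside option $U_0$. A contract $w\in\mathbb R^n$ *implements* $a^*$ if

$$U_A(\mu^{a^*},w)-c(a^*)\ge\max\Big\{U_0,\ \max_a\big[U_A(\mu^a,w)-c(a)\big]\Big\}.$$

The principal's payoff $\Lambda$ is the supremum of $U_P(\mu^{a^*},y-w)$ over implementing contracts, and is $-\infty$ if there are none.

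## 3 The Threshold

A spread has two effects. It raises the average of $W_\lambda(q,x)$, because this function is convex in $q$. It also makes the values vary across models, which an ambiguity-averse party dislikes. Define the *threshold* of the penalty by

$$\tau:=\sup\big\{r>0:\ q\mapsto e^{-rW(q,x)}\text{ is concave on }\Delta^\circ\text{ for every }x\big\},$$

with $\tau=0$ if no such $r$ exists.

**Theorem 1.** *Fix a penalty and the parameters of both parties.*

*(i) Spreading the desired action's library weakly raises $\Lambda$ in every contracting problem if and only if $\xi_A\le\tau\lambda_A$ and $\xi_P\le\tau\lambda_P$.*

*(ii) Spreading a deviation's library weakly lowers $\Lambda$ in every contracting problem if and only if $\xi_A\le\tau\lambda_A$.*

The conditions apply to each party separately. An ambiguity-neutral party cannot offset a partner who is above the threshold, even though the contract is reoptimized. When the agent is above it, two actions suffice for a spread to make the desired action impossible to implement.

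The next result expresses the threshold through the penalty alone.

**Lemma 1.** *Let $0<\kappa<\infty$. Then $\tau\ge1/\kappa$ if and only if*

$$\Gamma\Big(\sum_{k=1}^2\sigma_kp^k,\ \sum_{k=1}^2\omega_kq^k\Big)\le\sum_{k=1}^2\sigma_k\Gamma(p^k,q^k)+\kappa D_{\rm KL}(\sigma\|\omega)\tag{1}$$

*for all $p^k\in\Delta$, $q^k\in\Delta^\circ$ and strictly positive probability weights $\sigma,\omega$. In particular, $\tau<\infty$.*

The right side is the cost of distorting each model in a library and also distorting its weights. The left side is the cost of reaching the same distribution from the mean model. Dispersion helps when the two-step distortion is never cheaper.

For relative entropy, $e^{-rW(q,x)}=(\sum_jq_je^{-x_j})^r$. For nonconstant $x$, this is concave exactly when $r\le1$ and convex when $r\ge1$. Hence $\tau=1$, and both conclusions of Theorem 1 reverse when $\xi_i\ge\lambda_i$ for both parties.

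## 4 Computing the Threshold

A *smooth generator* is a continuous function $\phi:[0,\infty)\to[0,\infty)$ that is twice continuously differentiable on $(0,\infty)$, with $\phi''>0$, $\phi(1)=0$ and $\phi''(1)=1$. The last condition fixes the scale. The associated smooth $\phi$-divergence is $D_\phi(p\|q):=\sum_jq_j\phi(p_j/q_j)$. The power generators, of order $1-\varrho$, are

$$\phi_\varrho(z):=\frac{\varrho+(1-\varrho)z-z^{1-\varrho}}{\varrho(1-\varrho)}\quad(\varrho<1,\ \varrho\ne0),\qquad\phi_0(z):=z\log z-z+1.$$

They give relative entropy at $\varrho=0$, the $\varrho$-divergences for $0<\varrho<1$, and the Gini index at $\varrho=-1$.

### 4.1 Divergence penalties and an example

**Proposition 1.** *Let $\Gamma=D_\phi$ for a smooth generator $\phi\ne\phi_0$.*

*(i) If $n\ge3$, there are a payoff $x$ and a segment in $\Delta^\circ$ on which $W(\cdot,x)$ is affine and nonconstant. Hence $\tau=0$.*

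*(ii) If $n=2$ and $\phi=\phi_\varrho$ with $0<\varrho<1$, then $\tau=(1-\varrho)^2$.*

A spread along the segment in (i) creates variation in value and no gain in average value. The same spread is therefore harmful at every $\xi>0$. Part (ii) shows that binary-output examples can miss this.

To illustrate, take the squared Hellinger generator $\phi_{1/2}(z)=2(1-\sqrt z)^2$, outputs $y=(0,1,2)$, and models $q(s)=(5s,\,1-32s,\,27s)$. The first-order conditions for $W(q(s),y)$ hold at $p=(20s,\,1-32s,\,12s)$, which gives $W(q(s),y)=1+8s$.

Let there be one costless action, with $U_0=0$, $\lambda_A=\lambda_P=2$ and $\xi_A=\xi_P=\xi>0$. The parties have the same concave, translation-invariant criterion. Equal sharing is therefore optimal, and $\Lambda=2U_P(\mu,y/2)$. The single model $(0.10,0.36,0.54)$ gives $\Lambda=1.16$. Splitting it equally into $(0.05,0.68,0.27)$ and $(0.15,0.04,0.81)$ gives

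$$\Lambda=1.16-\frac2\xi\log\cosh(0.04\,\xi)<1.16 .$$

### 4.2 Transformed divergences

The range of $D_\phi$ is an interval $[0,\bar d)$, where $\bar d=\phi(0)+\lim_{z\to\infty}\phi(z)/z$ may be infinite. Call a penalty *composite* if $\Gamma=h(D_\phi)$, where $\phi$ is a smooth generator and $h:[0,\bar d)\to[0,\infty)$ is convex, strictly increasing, zero at zero, and twice continuously differentiable on $(0,\bar d)$. For $0<\varrho<1$, an example is the scaled Rényi divergence of order $1-\varrho$,

$$R_\varrho(p\|q):=-\frac{1}{\varrho(1-\varrho)}\log\sum_jp_j^{1-\varrho}q_j^{\varrho}=-\frac{\log\big(1-\varrho(1-\varrho)D_{\phi_\varrho}(p\|q)\big)}{\varrho(1-\varrho)}.$$

Set $R_0:=D_{\rm KL}$.

**Theorem 2.** *Let $n\ge4$ and let $\Gamma=h(D_\phi)$ be composite. Then $\tau=0$ unless $\phi=\phi_\varrho$ for some $\varrho\in[0,1)$. In that case,*

$$\frac1\tau=\sup_{0<d<\bar d}\left\{\big[1-\varrho(1-\varrho)d\big]\,h'(d)+\varrho^2\,\frac{h'(d)^2}{h''(d)}\right\}.\tag{2}$$

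*The second term is read as $0$ if $\varrho=0$, and as $+\infty$ if $\varrho>0$ and $h''(d)=0$.*

A positive threshold requires curvature in every direction in which the value changes. A $\phi$-divergence supplies curvature only through the constraint that distorted probabilities sum to one. A strictly convex $h$ adds a second source, because the marginal price of distortion also responds to the model. Theorem 2 shows that these two sources can suffice only for power generators.

To compare transforms at the same scale, impose $h'(0^+)=1$. All the penalties then agree with relative entropy to second order around the reference model.

**Corollary 1.** *Let $n\ge4$, $0\le\varrho<1$, and let $\Gamma=h(D_{\phi_\varrho})$ be composite with $h'(0^+)=1$. Then $\tau\le1-\varrho$, with equality if and only if $\Gamma=R_\varrho$.*

For $\varrho>0$, the two terms in (2) pull in opposite directions. Too little curvature in $h$ makes the second term large. Too much raises the price of large distortions and makes the first term large. The Rényi transform keeps their sum constant.

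### 4.3 Additive penalties

Now suppose a penalty is specified on every finite output set, with no restriction on its functional form. It satisfies *data processing* if $\Gamma(pK,qK)\le\Gamma(p,q)$ for every stochastic matrix $K$ such that $qK$ has full support. It is *additive* if $\Gamma(p\otimes p',q\otimes q')=\Gamma(p,q)+\Gamma(p',q')$.

**Theorem 3.** *If the penalty is additive and satisfies data processing, then for every $n\ge2$,*

$$\tau=\frac{\log2}{\Gamma\big((1,0),(\frac12,\frac12)\big)},$$

*with $\tau=0$ if the denominator is infinite.*

The denominator is the penalty for being certain that a fair coin will land heads. This one number decides the effect of dispersion across all contracting problems. It gives $\tau=1-\varrho$ for $R_\varrho$, now for every $n\ge2$. For a finite weighted average of the $R_\varrho$, it gives the weighted harmonic mean of their orders. For reverse relative entropy, it gives zero.

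## 5 Reversal, Polarization and Aggregation

### 5.1 Above the threshold

Under relative entropy, enough ambiguity aversion restores the smooth-ambiguity conclusion that dispersion in the desired action hurts. With three or more outputs, no other composite penalty behaves this way.

**Proposition 2.** *Let $n\ge3$ and let $\Gamma$ be composite and not a multiple of relative entropy. There are a payoff $x$ and models $q^-,q^+\in\Delta^\circ$ with midpoint $q$ such that $W(q^-,x)>W(q,x)$ and $W(q^+,x)>W(q,x)$. Consequently, for all parameter values, some contracting problem has a spread of the desired action's library that strictly raises $\Lambda$.*

For these penalties, both signs therefore occur as soon as either party is above the threshold.

### 5.2 Effort polarization

Mudekereza (2026, Observation 1 and Theorem 3) rules out interior effort when $c''<\lambda_A(c')^2$, under relative entropy with two outputs and one model per action. His curvature argument extends to any penalty with a positive threshold. Let the actions form an interval, and let the library of action $a$ put fixed weights on finitely many models $q^k(a)$, each affine in $a$.

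**Corollary 2.** *Suppose $\tau>0$, $\xi_A\le\tau\lambda_A$, and $c$ is twice differentiable. No contract implements an interior action $a$ at which $c''(a)<\tau\lambda_Ac'(a)^2$.*

### 5.3 Other aggregators

For valuations, constant ambiguity aversion is not essential.

**Observation 1.** *Let $\psi:\mathbb R\to\mathbb R$ be twice continuously differentiable with $\psi'>0$. Every spread weakly raises $\int\psi(W_\lambda(q,x))\,d\mu(q)$ for every $x$ if and only if $-\psi''/\psi'\le\tau\lambda$ everywhere.*

## 6 Conclusion

Whether the benefit of model dispersion survives ambiguity aversion depends on the form of the penalty. With three or more outputs, it survives under no smooth $\phi$-divergence other than relative entropy. Under the scaled Rényi divergences, it survives until the ratio $\xi/\lambda$ reaches the order of the divergence. We have not classified all composite penalties with two or three outputs. For penalties that are neither composite nor covered by Theorem 3, Lemma 1 gives an exact test but no closed form.

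## A Appendix: Proofs

### A.1 Proofs for Section 3

If $e^{-rW}$ is concave in $q$, so is $e^{-r'W}$ for $0<r'<r$, since it is an increasing concave function of the former. Concavity also passes to pointwise limits. Thus, for $r>0$, the function $e^{-rW(\cdot,x)}$ is concave for all $x$ exactly when $r\le\tau$.

We first turn a comparison of valuations into a comparison of optimized payoffs.

**Lemma 2.** *Suppose $U_i(\mu,x)>U_i(\nu,x)$ for some party $i$ and payoff $x$. Then there is a contracting problem in which $\Lambda$ is strictly higher when the desired action has library $\mu$ than when it has library $\nu$. If $i=A$, there is also a problem in which $\Lambda$ is strictly lower when a deviation has library $\mu$ than when it has library $\nu$.*

*Proof.* Let $i=A$. Take $U_0=0$ and two actions, with $c(a^*)=U_A(\mu,x)$ and $c(\hat a)=U_A(\nu,x)$. If their libraries are $(\mu,\nu)$, the contract $x$ implements $a^*$, so $\Lambda>-\infty$. If they are $(\nu,\nu)$ or $(\mu,\mu)$, the desired action has the same library as a strictly cheaper action, so $\Lambda=-\infty$. This proves both claims.

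Let $i=P$. By continuity we may assume that $x$ has distinct entries. Set $y=x$ and $U_0=0$, and make all actions costless. Choose a full-dimensional polytope $Q\subset\Delta^\circ$ whose relative interior contains the supports of $\mu$ and $\nu$. For each vertex of $Q$, add a deviation whose library is that single model.

Suppose $w$ implements $a^*$ under either library. The agent's value from $a^*$ is at most the largest value of $W_{\lambda_A}(\cdot,w)$ on the support. By the incentive constraints, it is at least the value at every vertex. So this convex function attains its maximum over $Q$ at a relative interior point $q$. It is therefore constant on $Q$, and $q$ minimizes it over $\Delta^\circ$.

Since $W_{\lambda_A}(q',w)\le q'\cdot w$ for every $q'$, we get $W_{\lambda_A}(q,w)\le\min_jw_j$. A minimizing $p$ at $q$ must then have $\Gamma(p,q)=0$ and $p\cdot w=\min_jw_j$. Hence $p=q$, and full support makes $w$ constant. The best implementing constant is zero. The two payoffs are thus $U_P(\mu,y)>U_P(\nu,y)$. ∎

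*Proof of Theorem 1.* Suppose $\xi_i\le\tau\lambda_i$. If $\xi_i>0$, then $e^{-\xi_iW_{\lambda_i}(q,x)}=e^{-(\xi_i/\lambda_i)W(q,\lambda_ix)}$ is concave in $q$. If $\xi_i=0$, we use convexity of $W_{\lambda_i}$. In both cases every spread weakly raises $U_i(\cdot,x)$ for every $x$.

Sufficiency now follows as in Mudekereza's Theorem 4. A spread for $a^*$ enlarges the set of implementing contracts and raises the objective. A spread for a deviation shrinks that set and leaves the objective unchanged.

If $\xi_i>\tau\lambda_i$, then $e^{-\xi_iW_{\lambda_i}(\cdot,x)}$ is not concave for some $x$. So some two-model library $\nu$ with mean $q$ satisfies $U_i(\delta_q,x)>U_i(\nu,x)$. Since $\nu$ is a spread of $\delta_q$, Lemma 2 gives necessity in both parts. ∎

*Proof of Lemma 1.* Write $\bar q=\sum_k\omega_kq^k$ and $\bar p=\sum_k\sigma_kp^k$. The Gibbs formula states that

$$-\kappa\log\sum_k\omega_ke^{-v_k/\kappa}=\min_\sigma\Big\{\sum_k\sigma_kv_k+\kappa D_{\rm KL}(\sigma\|\omega)\Big\},$$

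with a strictly positive minimizer. Hence $\tau\ge1/\kappa$ if and only if

$$W(\bar q,x)\le\sum_k\sigma_kW(q^k,x)+\kappa D_{\rm KL}(\sigma\|\omega)\tag{3}$$

for all $x,q^k,\sigma,\omega$.

If (1) holds, let $p^k$ attain $W(q^k,x)$ and use $\bar p$ as a candidate in $W(\bar q,x)$. This gives (3).

If (3) holds, subtract $\bar p\cdot x$ and use $W(q^k,x)-p^k\cdot x\le\Gamma(p^k,q^k)$. Then $W(\bar q,x)-\bar p\cdot x$ is at most the right side of (1). Its supremum over $x$ is $\Gamma(\bar p,\bar q)$ by the Fenchel–Moreau theorem, which gives (1).

Finally, take $p^k=q^k$, $q^1\ne q^2$ and $\sigma\ne\omega$. The left side of (1) is positive, so (1) fails for small $\kappa$. Thus $\tau<\infty$. ∎

### A.2 A supporting inequality

Let $\Gamma=h(D_\phi)$ be composite and put $g(z):=\phi(z)-z\phi'(z)$. Functions act on vectors coordinatewise. Fix a positive nonconstant $z\in\mathbb R^n$ and $q\in\Delta^\circ$ with $q\cdot z=1$. Set $d=q\cdot\phi(z)>0$ and $x=-h'(d)\phi'(z)$. Note that $h'(d)\ge h(d)/d>0$.

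For any $p\in\Delta$ and $q'\in\Delta^\circ$, strict convexity gives

$$q'_j\phi(p_j/q'_j)\ge q'_jg(z_j)+p_j\phi'(z_j),$$

with equality exactly when $p_j=q'_jz_j$. Also, $h$ lies above its tangent at $d$. Combining the two bounds and minimizing over $p$ gives

$$W(q',x)\ge h(d)-dh'(d)+h'(d)\,q'\cdot g(z).\tag{4}$$

Equality holds if and only if $q'\cdot z=1$ and $h$ meets that tangent at $q'\cdot\phi(z)$. In particular, it holds at $q'=q$.

Since $g'(z)=-z\phi''(z)$, the function $g$ is affine only if $\phi=\phi_0$. So if $\phi\ne\phi_0$ and $n\ge3$, we can choose $z_1<z_2<z_3$, with $z_1<1<z_3$, at which the graph of $g$ is not collinear. Set any remaining coordinates to one. Then:

$$\mathbf 1,\ z,\ g(z)\text{ are linearly independent, and }q\cdot z=1\text{ for some }q\in\Delta^\circ.\tag{5}$$

### A.3 Proofs for Section 4

*Proof of Proposition 1.* (i) Take $z$ and $q$ from (5), and choose $v$ with $v\cdot\mathbf1=v\cdot z=0$ and $v\cdot g(z)=1$. Since $h$ is the identity, (4) is an equality at $q+sv$ for all small $|s|$. Thus $W(q+sv,x)=W(q,x)+s$. For every $r>0$, the function $e^{-rW}$ is strictly convex on this segment.

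(ii) Constant payoffs impose no restriction, so let $x_1\ne x_2$ and regard $W$ as a function of $q_1$. Since $\phi'(0^+)=-\infty$, the minimizer is interior. Its likelihood ratios $z_j=p_j/q_j$ solve $\phi'(z_j)=\eta-x_j$ and $q\cdot z=1$ for a multiplier $\eta$. The implicit function theorem gives $\eta'=-(z_1-z_2)/\sum_j[q_j/\phi''(z_j)]$. The envelope theorem then gives

$$W'=g(z_1)-g(z_2),\qquad W''=-(z_1-z_2)\eta'.$$

Write $\{z_1,z_2\}=\{a,b\}$ with $0<a<1<b$. Every such pair arises for some $q$ and $x$. Here $\phi''(z)=z^{-1-\varrho}$ and $g(z)=(1-z^{1-\varrho})/(1-\varrho)$, so

$$\frac{W''}{(W')^2}=(1-\varrho)^2\Big(\frac{b-a}{b^{1-\varrho}-a^{1-\varrho}}\Big)^2\frac1{\sum_jq_jz_j^{1+\varrho}}.$$

The threshold is the infimum of this ratio. We have $b^{1-\varrho}-a^{1-\varrho}\le b^{-\varrho}(b-a)$ and $1\le\sum_jq_jz_j^{1+\varrho}\le b^\varrho$. So the ratio is at least $(1-\varrho)^2b^\varrho$. It tends to $(1-\varrho)^2$ as $a\downarrow0$ and $b\downarrow1$. ∎

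*Proof of Theorem 2.* Call a configuration in (1) *separated* if $p^1,q^1$ both have support $\{1,2\}$ and $p^2,q^2$ both have support $\{3,4\}$. Coordinates outside a common support contribute zero to $D_\phi$.

If (1) holds, it also holds for separated configurations. To see this, mix all four distributions with the uniform distribution at weight $\varepsilon$ and let $\varepsilon\downarrow0$. The three divergences converge to their values in $[0,\bar d)$, where $h$ is continuous. Note also that pairs with a common two-point support attain every divergence in $(0,\bar d)$.

*Step 1: the generator is a power.* Suppose (1) holds for some finite $\kappa$. For $0<a<1<b$, let $Z$ have mean one and take the values $a$ and $b$. It is the likelihood ratio of a pair of distributions on two outputs. Define

$$d(a,b):=\mathbb E\,\phi(Z)=\frac{(1-a)\phi(b)+(b-1)\phi(a)}{b-a},\qquad e(a,b):=\mathbb E\big[Z\phi'(Z)\big].$$

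Suppose two such variables $Z$ and $\tilde Z$ have the same value of $d$, and values $e$ and $\tilde e$. Use their pairs in a separated configuration with $\omega=(\frac12,\frac12)$ and $\sigma=(\frac{1+s}2,\frac{1-s}2)$. The divergence between the mixtures is

$$\tfrac12\mathbb E\,\phi\big((1+s)Z\big)+\tfrac12\mathbb E\,\phi\big((1-s)\tilde Z\big)=d+\tfrac s2(e-\tilde e)+O(s^2).$$

The right side of (1) is $h(d)+O(s^2)$. Since $h'(d)>0$ and $s$ may have either sign, $e=\tilde e$. Hence $e(a,b)=G(d(a,b))$ for some function $G$.

Fix $b$ and let $a\uparrow1$. Using $\phi'(1)=0$ and $\phi''(1)=1$, we get

$$\frac{d(a,b)}{1-a}\to\frac{\phi(b)}{b-1},\qquad\frac{e(a,b)}{1-a}\to\frac{b\phi'(b)}{b-1}-1.$$

The function $d(\cdot,b)$ is continuous and positive on $[\frac12,1)$ and tends to zero at one. Therefore

$$\lim_{d\downarrow0}\frac{G(d)}d=\frac{b\phi'(b)-b+1}{\phi(b)}.$$

Fixing $a$ and letting $b\downarrow1$ gives the same formula with $a$ in place of $b$. Call the limit $1-\varrho$. Then

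$$z\phi'(z)-z+1=(1-\varrho)\phi(z)\qquad\text{for all }z>0.$$

This linear equation has a unique solution with $\phi(1)=0$. It is given by the formula for $\phi_\varrho$ if $\varrho\ne1$, and by $z-1-\log z$ if $\varrho=1$. Finiteness at zero forces $\varrho<1$.

*Step 2: the case $\varrho=0$.* Let $d_k=D_{\rm KL}(p^k\|q^k)$ and $L=D_{\rm KL}(\sigma\|\omega)$. By the log-sum inequality, the divergence between the mixtures is at most $L+\sum_k\sigma_kd_k$, with equality in separated configurations. If $h'\le\kappa$, then

$$h\Big(L+\sum_k\sigma_kd_k\Big)\le\kappa L+\sum_k\sigma_kh(d_k),$$

so (1) holds. Conversely, take a separated configuration with $d_1=d_2=d$ and let $L\downarrow0$. Then (1) gives $h'(d)\le\kappa$. This proves (2) for $\varrho=0$.

*Step 3: reduction to two variables when $\varrho\ne0$.* Put $\beta=\varrho(1-\varrho)$, $T(p,q)=\sum_jp_j^{1-\varrho}q_j^\varrho$ and $H(t)=h((1-t)/\beta)$. Then $\Gamma=H(T)$. Define

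$$J(B,m):=H(Bm^{-\varrho})-\kappa\log m.$$

Its domain $\Omega$ is $\{m>0,\ 0<B<m^\varrho\}$ if $\varrho>0$, and $\{m>0,\ B>m^\varrho\}$ if $\varrho<0$. Both sets are open and convex.

Suppose (1) holds. Take $(B_k,m_k)\in\Omega$ and positive weights $\sigma$. Set $m=\sum_k\sigma_km_k$ and $\omega_k=\sigma_km_k/m$. Choose a separated configuration with $T(p^k,q^k)=B_km_k^{-\varrho}$. Then

$$T(\bar p,\bar q)=m^{-\varrho}\sum_k\sigma_kB_k,\qquad D_{\rm KL}(\sigma\|\omega)=\log m-\sum_k\sigma_k\log m_k.$$

So (1) reads $J(\sum_k\sigma_kB_k,\,m)\le\sum_k\sigma_kJ(B_k,m_k)$, and $J$ is convex.

Conversely, let $0<\varrho<1$ and suppose $J$ is convex on $\Omega$. By continuity it remains convex when the boundary $B=m^\varrho$ is included. Given any configuration in (1), put $m_k=\omega_k/\sigma_k$ and $B_k=m_k^\varrho T(p^k,q^k)$. Then $\sum_k\sigma_km_k=1$. Hölder's inequality, applied at each output, gives

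$$T(\bar p,\bar q)\ge\sum_k\sigma_k^{1-\varrho}\omega_k^\varrho\,T(p^k,q^k)=\sum_k\sigma_kB_k.$$

Since $H$ is decreasing, $\Gamma(\bar p,\bar q)\le J(\sum_k\sigma_kB_k,1)\le\sum_k\sigma_kJ(B_k,m_k)$. This is (1).

*Step 4: the Hessian.* Write $t=Bm^{-\varrho}=1-\beta d$. Differentiation gives

$$J_{BB}=\frac{H''}{m^{2\varrho}},\qquad J_{Bm}=-\frac{\varrho(tH''+H')}{m^{\varrho+1}},\qquad J_{mm}=\frac{\varrho^2t^2H''+\varrho(1+\varrho)tH'+\kappa}{m^2}.$$

Since $H'=-h'/\beta$ and $H''=h''/\beta^2$, the determinant is

$$\frac{H''(\kappa+\beta tH')-\varrho^2(H')^2}{m^{2\varrho+2}}=\frac{h''(\kappa-th')-\varrho^2(h')^2}{\beta^2m^{2\varrho+2}}.$$

We have $h'>0$ and $h''\ge0$. So $J$ is convex if and only if, throughout $(0,\bar d)$,

$$h''>0\qquad\text{and}\qquad\kappa\ge th'+\varrho^2(h')^2/h''.$$

For $0<\varrho<1$, Step 3 and Lemma 1 now give (2). For $\varrho<0$, we have $\bar d=\infty$, and $th'=(1+|\beta|d)h'(d)$ is unbounded. No finite $\kappa$ works, so $\tau=0$. ∎

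*Proof of Corollary 1.* For $\varrho=0$, (2) gives $1/\tau=\sup h'\ge1$, with equality exactly when $h$ is the identity.

Let $\varrho>0$ and keep $\beta=\varrho(1-\varrho)$ and $t=1-\beta d$. For $R_\varrho$ we have $h'=1/t$ and $h''=\beta/t^2$. The expression in (2) is then constant and equal to $1/(1-\varrho)$.

It remains to show that $\tau\ge1-\varrho$ forces $\Gamma=R_\varrho$. Write $t=e^{-u}$ for $u>0$ and define $s(u):=th'(d)$. Then $s(0^+)=1$ and $t^2h''=\beta(s+s')$. By (2), $s+s'>0$ and

$$(1-\varrho)s+\frac{\varrho s^2}{s+s'}\le1.$$

Hence $s<1/(1-\varrho)$, and rearranging gives

$$s'\ge\gamma\,(s-1),\qquad\text{where }\gamma:=\frac{s}{1-(1-\varrho)s}.$$

The function $\gamma$ is positive and extends continuously to $u=0$. So $(s(u)-1)\exp(-\int_0^u\gamma)$ is nondecreasing and starts at zero. Thus $s\ge1$, and therefore $\gamma\ge1$. If $s(u_0)>1$ for some $u_0$, then $s(u)-1\ge(s(u_0)-1)e^{u-u_0}$ for $u\ge u_0$, which contradicts the upper bound on $s$. So $s\equiv1$, that is, $h'(d)=1/(1-\beta d)$. Integrating gives $\Gamma=R_\varrho$. ∎

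*Proof of Theorem 3.* Let $\kappa_0:=\Gamma((1,0),(\frac12,\frac12))/\log2\in(0,\infty]$.

*Upper bound.* Suppose (1) holds with coefficient $\kappa$. Let $q^1$ and $q^2$ give the first output probabilities $1-\varepsilon$ and $\varepsilon$. Take $p^k=q^k$, $\omega=(\frac12,\frac12)$ and $\sigma=(1-\varepsilon,\varepsilon)$. The right side of (1) is at most $\kappa\log2$. Merge all outputs other than the first. The reference mixture becomes $(\frac12,\frac12)$, and the distorted mixture tends to $(1,0)$ as $\varepsilon\downarrow0$. Data processing and lower semicontinuity give $\kappa_0\le\kappa$. Hence $\tau\le1/\kappa_0$.

*Lower bound.* Suppose $\kappa_0<\infty$. We first show that for full-support $q,q'$ and $0<s<1$,

$$q\ge sq'\text{ coordinatewise}\quad\Longrightarrow\quad\Gamma(p,q)\le\Gamma(p,q')+\kappa_0\log(2/s).\tag{6}$$

Let $M=\lceil\log_2(1/s)\rceil$. Append to the pair $(p,q')$ a set of $M$ independent coins that are fair under the reference model and surely heads under the distorted one. By additivity, the penalty becomes $\Gamma(p,q')+M\kappa_0\log2$. Now keep the output if all coins show heads, and otherwise redraw it from $(q-2^{-M}q')/(1-2^{-M})$. This maps the pair to $(p,q)$, so data processing gives (6).

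Take any configuration in (1), and assume that both values $\Gamma_k:=\Gamma(p^k,q^k)$ are finite, since otherwise there is nothing to prove. Fix $N\ge1$. For $0\le\ell\le N$, let $P_\ell$ be the law of $\ell$ independent draws from $p^1$ and $N-\ell$ from $p^2$, listed in uniformly random order. Define $Q_\ell$ in the same way from $q^1,q^2$. Additivity and data processing give $\Gamma(P_\ell,Q_\ell)\le\ell\Gamma_1+(N-\ell)\Gamma_2$.

Let $b_\ell(\sigma)=\binom N\ell\sigma_1^\ell\sigma_2^{N-\ell}$. Then $\bar p^{\otimes N}=\sum_\ell b_\ell(\sigma)P_\ell$ and $\bar q^{\otimes N}\ge b_\ell(\omega)Q_\ell$. By additivity, convexity and (6),

$$\begin{aligned}N\,\Gamma(\bar p,\bar q)&\le\sum_\ell b_\ell(\sigma)\,\Gamma(P_\ell,\bar q^{\otimes N})\\&\le N\sum_k\sigma_k\Gamma_k+\kappa_0\sum_\ell b_\ell(\sigma)\log\frac2{b_\ell(\omega)}.\end{aligned}$$

The last sum equals $\log2+ND_{\rm KL}(\sigma\|\omega)$ plus the entropy of $b(\sigma)$, which is at most $\log(N+1)$. Divide by $N$ and let $N\to\infty$. This gives (1) with $\kappa=\kappa_0$, so $\tau\ge1/\kappa_0$. ∎

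### A.4 Proofs for Section 5

*Proof of Proposition 2.* Suppose $\phi\ne\phi_0$. Take $z$ and $q$ from (5), and choose $v$ with $v\cdot\mathbf1=v\cdot g(z)=0$ and $v\cdot z\ne0$. Let $q^\pm=q\pm\varepsilon v$ for small $\varepsilon>0$. At both models the right side of (4) equals $W(q,x)$. The inequality is strict because $q^\pm\cdot z\ne1$.

Suppose instead that $\phi=\phi_0$ and $h$ is nonlinear. Then $h''>0$ on an open interval. Choose $q$ and $z$ so that $d$ lies in this interval and $z_1,z_2,z_3$ are distinct. By strict convexity of $\phi$, there is a $v$ with $v\cdot\mathbf1=v\cdot z=0$ and $v\cdot\phi(z)\ne0$. Since $g(z)=\mathbf 1-z$, the right side of (4) at $q^\pm=q\pm\varepsilon v$ again equals $W(q,x)$. The inequality is strict because $q^\pm\cdot\phi(z)\ne d$, while the tangent meets $h$ only at $d$.

In both cases the agent strictly prefers the equally weighted library on $q^-,q^+$ to $\delta_q$ at the payoff $x/\lambda_A$, whatever $\xi_A$ is. Lemma 2 completes the proof. ∎

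*Proof of Corollary 2.* Fix $w$, and put $r=\tau\lambda_A$ and $F(a)=e^{-rU_A(\mu^a,w)}$. Then $F$ is the weighted power mean, with exponent $\xi_A/r\in[0,1]$, of the positive concave functions $a\mapsto e^{-rW_{\lambda_A}(q^k(a),w)}$. Such means are increasing and concave, so $F$ is concave.

If an interior $a$ is implemented, then $F(a')\ge F(a)e^{-r[c(a')-c(a)]}$ for all $a'$. When $c''(a)<rc'(a)^2$, the right side has a positive second derivative at $a$. Hence $F(a-\varepsilon)+F(a+\varepsilon)>2F(a)$ for small $\varepsilon>0$, a contradiction. ∎

*Proof of Observation 1.* The stated property is convexity of $\psi(W_\lambda(\cdot,x))$ for every $x$. Suppose $-\psi''/\psi'\le\tau\lambda$. If $\tau=0$, then $\psi$ is increasing and convex. If $\tau>0$, it is an increasing convex function of $t\mapsto-e^{-\tau\lambda t}$. In either case $\psi(W_\lambda(\cdot,x))$ is convex.

Otherwise, $-\psi''/\psi'>\xi>\tau\lambda$ on some open interval $I$, for some $\xi$. Choose $x$ such that $e^{-\xi W_\lambda(\cdot,x)}$ is not concave. Concavity is a local property, so it fails on every convex neighborhood of some $q$. Add a constant to $x$ so that $W_\lambda(\cdot,x)$ takes values in $I$ near $q$. On $I$, the function $-e^{-\xi t}$ is an increasing convex function of $\psi(t)$. Convexity of $\psi(W_\lambda(\cdot,x))$ would then make $e^{-\xi W_\lambda(\cdot,x)}$ concave near $q$, a contradiction. ∎
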